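# Which Worst-case Regret Bounds Are Achievable in Prediction with a Linear Dynamical Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case analyses of the Kalman filter bound its prediction loss by a function of two quantities: the loss $V$ of a comparator sequence, and the drift $W$ of that sequence from a known linear model. We ask which functions $R(V,W)$ bound the regret of *some* predictor, which may be nonlinear and adaptive. For every detectable model of spectral radius one, we give a criterion that is necessary and sufficient up to constants of the model. It assumes only that $R$ is monotone, and it leaves no logarithmic gap. The criterion is an integral inequality between $R(V,0)$ and $R(0,W)$, and it is attained by a cascade of Kalman filters that bet on one another. It follows that no predictor has the regret of the best-tuned filter for all $V$ and $W$. When a bound on $V$ is known, we determine the exact logarithmic order of the price of not knowing $W$.

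## I. Introduction

The Kalman filter (KF) keeps some of its guarantees when all statistical assumptions are dropped. Hassibi and Kailath [2] bounded its energy gain. Yasini and Pelckmans [1] treated it as a player in a prediction game, and bounded its total loss $L_T$ in terms of the loss $V_T$ and the drift $W_T$ of an arbitrary comparator. These bounds need no limit on the size of the observations. However, the coefficient of $V_T$ in them exceeds one, and [1] points out that for the KF it must. The bound on the regret $L_T-V_T$ is therefore linear in $V_T$.

A filter tuned with knowledge of $V_T$ and $W_T$ does better. For the random-walk model its regret is $O(V_T^{2/3}W_T^{1/3}+W_T)$. One may hope that a self-tuning filter achieves this without the knowledge. More generally, one may ask: *for which functions $R$ is there a predictor with $L_T-V_T\le R(V_T,W_T)$ on all data?*

We answer this question for marginally stable models, which include the usual trend, seasonal and constant-velocity models. Stable and unstable models show no such trade-off (Remark 4). The answer depends only on the two edges of $R$. The function $f=R(\cdot,0)$ may be chosen freely. It then determines the least possible $R(0,\cdot)$ through an explicit integral, and the maximum of these two edge functions is itself a regret bound.

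Subsection A gives the setting and the criterion, and Subsection B discusses earlier work. Section II proves the main theorem. Section III compares it with the bounds for a tuned KF, Section IV works out two examples, and Section V concludes.

### A. Problem Formulation

The matrices $\mathbf A\in\mathbb R^{n\times n}$ and $\mathbf C\in\mathbb R^{n_y\times n}$ are known. In trial $t=0,1,\dots$ the player announces $\hat{\mathbf y}_t$, which is any function of $\mathbf y_0,\dots,\mathbf y_{t-1}$. The environment then reveals an arbitrary $\mathbf y_t\in\mathbb R^{n_y}$.

A comparator is any sequence $\bar{\mathbf x}_t\in\mathbb R^n$. Put $\mathbf w_0=\bar{\mathbf x}_0$ and $\mathbf w_t=\bar{\mathbf x}_t-\mathbf A\bar{\mathbf x}_{t-1}$, and define
$$
L_T=\sum_{t<T}\|\mathbf y_t-\hat{\mathbf y}_t\|^2,\qquad V_T=\sum_{t<T}\|\mathbf y_t-\mathbf C\bar{\mathbf x}_t\|^2,\qquad W_T=\sum_{t<T}\|\mathbf w_t\|^2 .
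$$
This is the game of [1], with its term $\|\bar{\mathbf x}_0\|^2$ counted as part of the drift. The weighted output norm used there reduces to the Euclidean norm by a change of output coordinates.

Except in Remark 4, we assume that $(\mathbf C,\mathbf A)$ is detectable and that $\mathbf A$ has spectral radius one. We write $k\ge1$ for the size of the largest Jordan block of $\mathbf A$ on the unit circle.

A *bound* is a function $R:[0,\infty)^2\to[0,\infty]$ that is nondecreasing in each variable. It is *achievable* if one predictor satisfies
$$
L_T-V_T\le R(V_T,W_T)
$$
for all $T$, all observations and all comparators. Infinite values express prior knowledge, since nothing is required where $R=\infty$.

For a nondecreasing $f:[0,\infty)\to[0,\infty]$ and for $E,W>0$, define
$$
\varphi_f(E)=\sqrt E+\int_{\sqrt E}^\infty\log_+\frac{E}{f(s^2)}\,ds,\qquad
g_f(W)=\sup\big\{E>0:\ E^{2k+1}\le W\varphi_f(E)^{4k}\big\},\tag{1}
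$$
and set $g_f(0)=0$. Here $\log_+=\max\{\log,0\}$. Theorem 1 says that, up to constants,
$$
R\text{ is achievable}\iff R(0,\cdot)\ge g_{R(\cdot,0)} .
$$

We mostly use a second form of the integral. Let $\tau(u)=\sup\{s\ge0:f(s^2)\le u\}$, with $\sup\emptyset=0$. Fubini's theorem gives
$$
\varphi_f(E)=\sqrt E+\int_0^E\big(\tau(u)-\sqrt E\big)_+\frac{du}{u}\ \ge\ \tau(E/3).\tag{2}
$$

*Remark 1.* The criterion has a simple reading. A player who is ahead of the zero predictor by $u$ cannot predict more than about $u/\tau(u)$, because an outlier of size $\tau(u)$ may come next. Doubling the lead therefore uses up about $\tau(u)$ of the signal mass $\sum\|\mathbf y_t\|$, and $\varphi_f(E)$ adds these amounts over all doublings. A noiseless trajectory of energy $E$ and duration about $\varphi_f(E)^2/E$ is over before the player can follow it. Such a trajectory needs a drift of only about $E^{2k+1}/\varphi_f(E)^{4k}$.

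### B. Relation to Earlier Work

For $\mathbf A=\mathbf I$ and bounded observations, Moroshko, Vaits and Crammer [3] obtain tracking regret of order $T^{2/3}W_T^{1/3}$ with tuned parameters. Koolen et al. [4] find minimax strategies for norm-constrained data and a fixed drift penalty.

Mayo, Hadiji and van Erven [5] adapt to the comparator norm under square loss, and Jacobsen and Cutkosky [6] adapt to a drifting comparator. Both need no prior knowledge, but their bounds contain the square of the largest observation, or of its deviation from a reference. A single outlier makes that term comparable to $V_T$, so these results do not give regret sublinear in $V_T$.

The closest results in spirit concern linear losses. There, adapting to both the gradient size and the comparator norm has a price [7], [8]. Cutkosky and Mhammedi [9] describe a frontier of conjugate convex penalties, with upper and lower bounds that match up to logarithms under growth conditions. Jacobsen and Orabona [10] give a frontier for dynamic regret, again for linear losses and up to logarithms. Foster, Rakhlin and Sridharan [11] study achievable bounds in general and give sufficient conditions in terms of sequential complexities. We know of no earlier characterization for the present game, even when $\mathbf A=\mathbf C=1$.

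Several of our tools are borrowed. The use of past gains to limit a player's stakes comes from unconstrained online learning [12] and coin betting [13]. Stacks of two-expert combiners, each biased toward one input, appear in Kapralov and Panigrahy [14]. The comparison of estimators at neighbouring scales goes back to Lepski [15]. What is new is the criterion (1), together with a cascade that loses only a constant factor over arbitrarily many scales with unbounded observations.

## II. Analysis

We identify a comparator with its drift sequence $\mathbf w\in\ell_2$, extended by zeros, and write
$$
\Phi_t\mathbf w=\mathbf C\bar{\mathbf x}_t=\sum_{s\le t}\mathbf C\mathbf A^{t-s}\mathbf w_s,\qquad V_t(\mathbf w)=\sum_{s<t}\|\mathbf y_s-\Phi_s\mathbf w\|^2 .
$$
The model enters only through the next lemma, which is proved in the Appendix. Part (i) is a discrete inequality of Landau–Kolmogorov type.

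**Lemma 1.** There is $\kappa\ge1$, depending only on $(\mathbf A,\mathbf C)$, with the following properties.

(i) For all $0<\epsilon\le1$, all $t$ and all $\mathbf w$,
$$\|\Phi_t\mathbf w\|^2\le\epsilon\Big(\sum_{s<t}\|\Phi_s\mathbf w\|^2+\kappa\epsilon^{-2k}\|\mathbf w\|^2\Big).$$

(ii) For every $N\ge1$ there is $\mathbf w\ne\mathbf 0$ with $\|\mathbf w\|^2\le\kappa N^{-2k}\sum_{t<N}\|\Phi_t\mathbf w\|^2$.

### A. How Fast a Cautious Player Can Learn

**Lemma 2.** Suppose that a predictor satisfies $L_T\le V_T(\mathbf 0)+f(V_T(\mathbf 0))$ on all data. Let $\mathbf y_0,\dots,\mathbf y_{N-1}$ satisfy $\sum_t\|\mathbf y_t\|^2=E/25$, and suppose that $L_N<E/50$. Then
$$\varphi_f(E)\le\sqrt E+400\sum_{t<N}\|\mathbf y_t\|.$$

*Proof.* Put $\eta=\sqrt E/5$, $M=\sum_{t<N}\|\mathbf y_t\|$ and $a(u)=(\tau(u)-\sqrt E)_+$. The lead $\Gamma_t=V_t(\mathbf 0)-L_t$ satisfies
$$\Gamma_0=0,\qquad \Gamma_N>E/50,\qquad \Gamma_t\le E,\qquad \Gamma_{t+1}-\Gamma_t\le2\|\mathbf y_t\|\|\hat{\mathbf y}_t\|.$$

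Suppose that $\Gamma_t\le u$ and $0<Y<\tau(u)-\eta$. Replace $\mathbf y_t$ by a vector of length $Y$ opposite to $\hat{\mathbf y}_t$, and stop the game. The energy of the modified data is at most $\eta^2+Y^2<\tau(u)^2$, so the regret against $\mathbf 0$ is at most $u$. That regret is at least $2Y\|\hat{\mathbf y}_t\|-\Gamma_t$. Hence $\|\hat{\mathbf y}_t\|\le u/Y$, and on the original data
$$
\Gamma_{t+1}-\Gamma_t\le\frac{2u\|\mathbf y_t\|}{\tau(u)-\eta}\qquad\text{whenever }\Gamma_t\le u\text{ and }\tau(u)>\eta.\tag{3}
$$
Summing (3) with $u=E$ gives $a(E)\le100M$. This is trivial if $\tau(E)\le\eta$.

For $i\ge0$ let $u_i=2^{-i}E/50$, and let $t_i$ be the first time at which $\Gamma_t>u_i$. Then $1\le t_{i+1}\le t_i\le N$. Over the trials $t_{i+1}-1\le t<t_i$ we have $\Gamma_t\le u_i$, and the lead grows in total by more than $u_i/2$. By (3) and $\|\mathbf y_t\|\le\eta$,
$$
\tau(u_i)-\eta\le4\eta+4\sum_{t_{i+1}\le t<t_i}\|\mathbf y_t\| .
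$$
These ranges of $t$ are disjoint and $5\eta=\sqrt E$, so $\sum_i a(u_i)\le4M$. Since $a$ is nondecreasing, (2) gives
$$\varphi_f(E)-\sqrt E\le a(E)\log50+\log2\sum_ia(u_i)\le400M.\qquad\square$$

### B. A Cascade of Kalman Filters

For $j\in\mathbb Z$ let $E_j=16^j$. Let $(r_j)$ and $(D_j)$ be nondecreasing sequences in $[0,\infty)$. Level $j$ is meant to give regret $O(E_j)$ against comparators with $V_T\le r_j^2$ and $W_T\le D_j$. Put
$$
I_j=\{i\le j:\ r_i^2\ge E_j\},\qquad S_j=\sqrt{E_j}+\sum_{i\in I_j}r_i ,
$$
and assume that
$$
\kappa D_j(512S_j)^{4k}\le E_j^{2k+1}\qquad\text{whenever }D_j>0.\tag{4}
$$
For such $j$ the set $I_j$ is finite. Define $\epsilon_j=(\kappa D_j/E_j)^{1/(2k)}$ and $\beta_j=8\sqrt{\epsilon_jE_j}$. Then
$$
\epsilon_j\le\frac{E_j}{(512S_j)^2}\le2^{-18},\qquad 64\beta_jS_j\le E_j,\qquad \beta_{j-1}\le\beta_j/2.\tag{5}
$$
The last inequality holds because $\beta_j^2$ is proportional to $D_j^{1/(2k)}E_j^{1-1/(2k)}$.

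We first work with a finite window of levels $j_0\le j\le j_1$, where $D_{j_0}>0$. For $j$ in the window, let
$$
B^j_t=\min_{\|\mathbf w\|^2\le D_j}V_t(\mathbf w),\qquad U^j_t=\min_{\|\mathbf w\|^2\le D_j}\Big\{V_t(\mathbf w)+\frac{E_j}{D_j}\|\mathbf w\|^2\Big\},\qquad \Lambda^j_t=(1+\epsilon_j)U^j_t .
$$
Let $\hat{\mathbf w}^j_t$ attain $U^j_t$, and put $\mathbf p^j_t=\Phi_t\hat{\mathbf w}^j_t$. By Lagrange multipliers and the least-squares form of the KF [16], $\mathbf p^j_t$ is a KF prediction. Its measurement weight is $\mathbf I$, and its initial and process covariances are $q\mathbf I$, where $q$ is lowered from $D_j/E_j$ as far as needed to keep the smoothed drift within $D_j$.

The base level $j_0-1$ is given zero drift budget. Thus $\hat{\mathbf w}_t=\mathbf 0$, $\mathbf p_t=\mathbf 0$, $\beta=0$ and $B_t=V_t(\mathbf 0)$ at that level. Note that $B^j_t\le U^j_t\le B^j_t+E_j$, and that $B_t^j$ is nondecreasing in $t$ and nonincreasing in $j$.

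Part (ii) of the next lemma says that neighbouring filters can disagree strongly only if one of them already fits the past much better.

**Lemma 3.** For $j$ in the window:

(i) $\|\mathbf y_t-\mathbf p^j_t\|^2\le\Lambda^j_{t+1}-\Lambda^j_t$;

(ii) $\|\mathbf p^{j-1}_t-\mathbf p^j_t\|^2\le\epsilon_j(B^{j-1}_t-B^j_t+2E_j)$.

*Proof.* Let $\lambda=E_j/D_j=\kappa\epsilon_j^{-2k}$. For $\|\mathbf w\|^2\le D_j$ put $\boldsymbol\Delta=\mathbf w-\hat{\mathbf w}^j_t$. First-order optimality on the ball and Lemma 1(i) give
$$
V_t(\mathbf w)+\lambda\|\mathbf w\|^2-U^j_t\ \ge\ \sum_{s<t}\|\Phi_s\boldsymbol\Delta\|^2+\lambda\|\boldsymbol\Delta\|^2\ \ge\ \frac{\|\Phi_t\mathbf w-\mathbf p^j_t\|^2}{\epsilon_j}.\tag{6}
$$
Therefore
$$U^j_{t+1}-U^j_t\ge\min_{\mathbf v}\Big\{\|\mathbf y_t-\mathbf v\|^2+\frac{\|\mathbf v-\mathbf p^j_t\|^2}{\epsilon_j}\Big\}=\frac{\|\mathbf y_t-\mathbf p^j_t\|^2}{1+\epsilon_j},$$
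which is (i). For (ii), take $\mathbf w=\hat{\mathbf w}^{j-1}_t$ in (6), and use $V_t(\mathbf w)\le B^{j-1}_t+E_{j-1}$ and $\lambda\|\mathbf w\|^2\le E_j$. $\square$

Each level will move the prediction of the level below toward its own filter, by a fraction that depends on its wealth. Put $u_{ij}=E_i^2/E_j$ and
$$
\sigma_j(u)=4\sqrt u+2\max_{i\in I_j}r_i\min\big\{1,\sqrt{u/u_{ij}}\big\},
$$
where an empty maximum is zero. This is a continuous increasing bijection of $[0,\infty)$. Define the credit $F_j$, the betting fraction $\vartheta_j$ and the potential $H_j$ by
$$
F_j(G)=\sigma_j^{-1}(\sqrt G),\qquad \vartheta_j(u)=\min\Big\{1,\frac{u}{4\beta_j\sigma_j(u)}\Big\},\qquad H_j(K)=\int_0^K\frac{du}{\vartheta_j(u)},
$$
with $\vartheta_j(u)=0$ for $u\le0$.

**Lemma 4.** Let $\bar s_j=\sigma_j(E_j)$.

(i) $\sigma_j(u)/\sqrt u$ is nonincreasing, and $F_j(G)/G$ is nondecreasing and at most $1/16$. Also $F_j(4r_i^2)\le u_{ij}$ for $i\in I_j$.

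(ii) $4r_j^2+9E_j\le\bar s_j^{\,2}\le16S_j^2$. In particular, $\beta_j\bar s_j\le E_j/16$.

(iii) $\vartheta_j=1$ on $[E_j,\infty)$, and $K\le H_j(K)\le K+E_j$ for $K\ge0$.

*Proof.* Part (i) is immediate from the definition of $\sigma_j$. For (ii), note that $\bar s_j=4\sqrt{E_j}$ if $r_j^2<E_j$, and $\bar s_j=4\sqrt{E_j}+2r_j$ otherwise. Then use (5).

For $u\ge E_j$ we have $4\beta_j\sigma_j(u)/u\le4\beta_j\bar s_j/E_j<1$, so $\vartheta_j(u)=1$. For $u\le E_j$, the monotonicity of $(r_i)$ and $u_{i+1,j}=256u_{ij}$ show that the maximum in $\sigma_j(u)$ is at most
$$
\sum_{i\in I_j}r_i\Big(\sqrt{u/u_{ij}}\;\mathbf 1\{u\le u_{ij}\}+\mathbf 1\{u_{ij}<u\le256u_{ij}\}\Big).
$$
Hence
$$\int_0^{E_j}\sigma_j(u)\frac{du}u\le8\sqrt{E_j}+2(2+\log256)\sum_{i\in I_j}r_i\le16S_j.$$
It follows that $0\le H_j(K)-K\le64\beta_jS_j\le E_j$. $\square$

**Algorithm 1 (cascade).** Set $\mathbf m^{j_0-1}_t=\mathbf 0$ and $G^{j_0-1}_t=V_t(\mathbf 0)$ for all $t$, and $G^j_0=0$ for all $j$. In trial $t$:

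1. For $j=j_0,\dots,j_1$, compute
$$\mathbf d^j_t=\mathbf p^j_t-\mathbf m^{j-1}_t,\qquad K^j_t=G^{j-1}_t-G^j_t+F_j(G^j_t),\qquad \mathbf m^j_t=\mathbf m^{j-1}_t+\theta^j_t\mathbf d^j_t ,$$
where
$$\theta^j_t=\begin{cases}0&\text{if }G^{j-1}_t<2E_j\quad(\text{level }j\text{ is asleep}),\\ 1&\text{if it is awake and }\|\mathbf d^j_t\|>\beta_j,\\ \vartheta_j(K^j_t)&\text{otherwise.}\end{cases}$$
2. Predict $\hat{\mathbf y}_t=\mathbf m^{j_1}_t$ and observe $\mathbf y_t$.
3. For $j=j_0,\dots,j_1$, set $G^j_{t+1}=\max\{G^j_t+\|\mathbf y_t-\mathbf m^j_t\|^2,\ B^j_{t+1}\}$.

Thus $G^j$ is the cumulative loss of $\mathbf m^j$, raised when necessary so that $G^j\ge B^j$. The quantity $K^j$ is the wealth of level $j$. We record two facts.

First, a level that is asleep in trial $t$ was asleep in all earlier trials. Since $B^j\le B^{j-1}\le G^{j-1}$, induction on time gives
$$
G^j_s\le G^{j-1}_s\quad\text{for }s\le t+1,\qquad\text{if level }j\text{ is asleep in trial }t.\tag{7}
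$$

Second, in every trial,
$$
\|\mathbf d^j_t\|\le\frac{\beta_j}2\Bigg(1+\sqrt{\frac{B^{j-1}_t-B^j_t+2E_j}{16E_j}}\Bigg),\qquad\|\mathbf m^j_t-\mathbf p^j_t\|\le\beta_j.\tag{8}
$$
This follows by induction on $j$. The second inequality at level $j-1$, together with (5) and Lemma 3(ii), gives the first at level $j$. If level $j$ is asleep, then $B^{j-1}_t<2E_j$, so $\|\mathbf d^j_t\|\le\beta_j$. If it is awake, then $\theta^j_t=1$ or $\|\mathbf d^j_t\|\le\beta_j$. In each case the second inequality follows.

**Lemma 5.** If $j$ is in the window and $B^j_T\le r_j^2$, then
$$G^j_T\le B^j_T+6E_j\qquad\text{and}\qquad G^j_T\le G^{j-1}_T+F_j(G^j_T).$$

*Proof.* We drop the index $j$ and mark level $j-1$ by a superscript minus. Let
$$P(G)=2E+2\beta\sqrt G+4\beta^2G/E.$$
We prove by induction that, for $t\le T$,
$$
G_t\le\bar s^{\,2},\qquad K_t\ge0,\qquad G^-_t-\Lambda_t\le H(K_t)+P(G_t).\tag{9}
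$$
This holds at $t=0$.

*Step 1: consequences of (9).* By (5), Lemma 4 and $B_t\le G_t\le\bar s^{\,2}$,
$$F(G_t)\le E,\qquad P(G_t)\le\tfrac52E,\qquad \Lambda_t\le(1+\epsilon)(B_t+E)\le B_t+\tfrac32E.$$
Hence
$$
G_t=G^-_t-K_t+F(G_t)\le\Lambda_t+\big(H(K_t)-K_t\big)+P(G_t)+F(G_t)\le B_t+6E.\tag{10}
$$
At $t=T$, this inequality and $K_T\ge0$ are the two claims of the lemma. Moreover, $B^-_t-B_t\le G^-_t-G_t+6E\le K_t+6E$, so (8) gives
$$
\|\mathbf d_t\|\le\beta\max\{1,\sqrt{K_t/E}\}.\tag{11}
$$

Now assume (9) at some $t<T$. Put $\mathbf e=\mathbf y_t-\mathbf m_t$, $b=\|\mathbf e\|$, $z=2\mathbf e^\top\mathbf d_t$ and $\theta=\theta_t$. Expanding squares gives
$$
\|\mathbf y_t-\mathbf m^-_t\|^2\ge b^2+\theta z,\qquad\|\mathbf y_t-\mathbf p_t\|^2\ge b^2-(1-\theta)z.\tag{12}
$$

*Step 2: the first part of (9).* By Lemma 3(i) and (8), $b\le\sqrt{\Lambda_{t+1}}+\beta$. Also $B_{t+1}\le r^2$ and $\beta^2\le2^{-12}E$. With (10) and Lemma 4(ii),
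$$G_{t+1}\le r^2+6E+2(1+\epsilon)(r^2+E)+2\beta^2\le4r^2+9E\le\bar s^{\,2}.$$

*Step 3: two easy kinds of trial.* Suppose that
$$G_{t+1}\le G^-_{t+1}\qquad\text{and}\qquad G_{t+1}-\Lambda_{t+1}\le P(G_{t+1}).\tag{13}$$
Then $H(K_{t+1})\ge K_{t+1}\ge G^-_{t+1}-G_{t+1}\ge0$, and the other two parts of (9) follow at time $t+1$.

If $G_{t+1}=B_{t+1}$, then (13) holds because $B\le B^-\le G^-$ and $B\le\Lambda$. So assume from now on that $G_{t+1}=G_t+b^2$.

If the level is asleep, (7) gives the first part of (13) and also $G_t<2E$. Here $\theta=0$ and $\|\mathbf d_t\|\le\beta$, so (12) and Lemma 3(i) give $\Lambda_{t+1}\ge b^2-2\beta b$. Since $b\le\sqrt{G_{t+1}}$, the second part of (13) follows.

*Step 4: the level is awake.* Write $K=K_t$ and $s=\sigma(K)$. If $\|\mathbf d_t\|>\beta$, then $K>E$ by (11), and so $\vartheta(K)=1$. Thus $\theta=\vartheta(K)$ in all cases. Furthermore,
$$
\theta\|\mathbf d_t\|\le\frac{K}{4s}\qquad\text{if }K>0.\tag{14}
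$$
For $K\le E$ this follows from (11) and the definition of $\vartheta$. For $K>E$ it follows from (11), $s\le\bar s\sqrt{K/E}$ and $\beta\bar s\le E/16$.

By (12), $G^-_{t+1}-G^-_t=b^2+\theta z+\xi$ for some $\xi\ge0$. By (12) and Lemma 3(i), $G^--\Lambda$ increases by at most $z+\xi$. Also $K_{t+1}=K'+\xi$, where
$$K'=K+\theta z+F(G_{t+1})-F(G_t).$$
Since $H$ has slope at least one, it suffices to prove
$$
K'\ge0,\qquad H(K')-H(K)\ge z-\big(P(G_{t+1})-P(G_t)\big).\tag{15}
$$
This is trivial if $b=0$, so let $b>0$. Because $F(G)/G$ is nondecreasing,
$$
F(G_{t+1})-F(G_t)\ge b^2\,\frac{F(v)}{v}\qquad\text{for }0<v\le G_{t+1}.\tag{16}
$$

*Case 1: $\theta z\ge K$.* This includes $K=0$, and clearly $K'\ge K\ge0$. If $\theta=1$, then $H(K')-H(K)\ge K'-K\ge z$.

If $\theta<1$, then $K<E$, so $z\le2\beta b$. We have $b\ge2s$, by (14) if $K>0$ and trivially if $K=0$. Let $K_b=F(b^2)$. Then $K\le K_b\le K'$ by (16). On $[K,K_b]$ we have $\sigma(u)\ge b\sqrt{u/K_b}$, and in particular $\sqrt{K/K_b}\le s/b\le1/2$. Therefore
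$$
H(K')-H(K)\ge4\beta\int_K^{K_b}\sigma(u)\frac{du}u\ge8\beta b\big(1-\sqrt{K/K_b}\big)\ge4\beta b\ge z .
$$

In the remaining cases $K>0$ and $x=\theta z/K<1$. By (14), $|x|\le b/(2s)$. The function $u/\vartheta(u)=\max\{u,4\beta\sigma(u)\}$ is nondecreasing, so $H$ is a convex function of $\log u$. Hence
$$
H(K')-H(K)\ge\frac K\theta\log\frac{K'}K\qquad\text{if }K'>0.\tag{17}
$$

*Case 2: $x<1$ and $s^2\le G_{t+1}$.* Apply (16) with $v=s^2$, for which $F(v)=K$. This gives
$$K'/K\ge1+x+b^2/s^2\ge1+x+x^2\ge\exp(x).$$
So $K'>0$, and (17) gives $H(K')-H(K)\ge z$.

*Case 3: $x<1$ and $s^2>G_{t+1}$.* Now $b<s$, so $|x|\le1/2$ and $K'/K\ge1+x\ge\exp(x-x^2)$. By (17), $H(K')-H(K)\ge z-\theta z^2/K$. Use (11) and (14) when $K\le E$, and (11) when $K>E$, to get
$$
\frac{\theta z^2}K\le\frac{4b^2\theta\|\mathbf d_t\|^2}K\le\frac{\beta b^2}{\sqrt{G_{t+1}}}+\frac{4\beta^2b^2}E\le P(G_{t+1})-P(G_t).
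$$
This proves (15) and completes the induction. $\square$

**Proposition 1.** Under (4), there is one predictor such that, for all $j\in\mathbb Z$, all $T$, all observations and all comparators,
$$V_T\le r_j^2\ \text{ and }\ W_T\le D_j\quad\Longrightarrow\quad L_T-V_T\le7E_j.$$

*Proof.* If all $D_j$ vanish, predict zero. Otherwise, replace $r_j$ by $\max\{r_j,\sqrt{E_j}/2\}$. This changes no $I_j$ or $S_j$, and it ensures that $r_j\to\infty$.

Consider first Algorithm 1 on a finite window. Let $V_T\le r_j^2$, and suppose that one of the following holds:

- $j$ lies in the window and $W_T\le D_j$;
- $j<j_0$ and the comparator is $\mathbf 0$.

Every level $l\ge j$ of the window has $B^l_T\le V_T\le r_l^2$, so Lemma 5 applies to it. In the first situation $G^j_T\le V_T+6E_j$. In the second, $G^{j_0-1}_T=V_T$. We claim that
$$
G^l_T\le G^{l-1}_T+E_j^2/E_l\qquad\text{for all }l>j\text{ in the window}.\tag{18}
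$$
Since $\sum_{l>j}E_j^2/E_l<E_j$, we may assume inductively that $G^{l-1}_T\le V_T+7E_j<r_j^2+E_l$.

If $r_j^2<E_l$, level $l$ is asleep throughout, and (7) gives (18). Otherwise $j\in I_l$ and $G^{l-1}_T\le2r_j^2$. Lemma 5 and $F_l(G)\le G/16$ give $G^l_T\le4r_j^2$. Hence $F_l(G^l_T)\le E_j^2/E_l$ by Lemma 4(i), and Lemma 5 gives (18). We conclude that $L_T\le G^{j_1}_T\le V_T+7E_j$.

Now take increasing windows that exhaust $\{j:D_j>0\}$. For each fixed history, the corresponding predictions form a bounded sequence. To see this, append the observation $\mathbf 0$, and apply the bound just proved to the comparator $\mathbf 0$ with a fixed, sufficiently large $j$.

Define the predictor by taking the limit of these predictions along a fixed nonprincipal ultrafilter. Each required inequality holds for all large windows and depends continuously on finitely many predictions. It therefore holds in the limit. $\square$

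### C. The Main Result

**Theorem 1.** Let $(\mathbf C,\mathbf A)$ be detectable, let $\mathbf A$ have spectral radius one, and let $k$ be the size of its largest Jordan block on the unit circle. There are constants $c_1,c_2>0$, depending only on $(\mathbf A,\mathbf C)$, such that the following hold for every nondecreasing $f:[0,\infty)\to[0,\infty]$.

(a) Every achievable bound with $R(\cdot,0)\le f$ satisfies $R(0,W)\ge c_1g_f(c_1W)$ for all $W$.

(b) The bound $\max\{f(V),\ c_2g_f(c_2W)\}$ is achievable.

In particular, let $R$ be any bound and put $f=R(\cdot,0)$. For $R$ to be achievable, it is necessary that $R(0,W)\ge c_1g_f(c_1W)$ for all $W$, and sufficient that $R(0,W)\ge c_2g_f(c_2W)$ for all $W$.

*Proof.* (a) Let $c_1=10^{-10k}/\kappa$. Let $W,E>0$ satisfy $E^{2k+1}\le c_1W\varphi_f(E)^{4k}$. It suffices to show that $R(0,W)\ge E/50$.

Define $\phi\le\varphi_f(E)$ by $E^{2k+1}=c_1W\phi^{4k}$, and let $N=\lceil\phi^2/(10^5E)\rceil$. Take the comparator of Lemma 1(ii), scaled so that $\mathbf y_t=\Phi_t\mathbf w$ satisfies $\sum_{t<N}\|\mathbf y_t\|^2=E/25$. Then $V_N=0$ and $W_N\le\kappa EN^{-2k}\le W$.

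If $N=1$, one of the two signs of $\mathbf w$ gives $L_1\ge E/25$. If $N\ge2$, then $\sqrt E<\phi/300$ and $N\le2\phi^2/(10^5E)$. By the Cauchy–Schwarz inequality,
$$\sqrt E+400\sum_{t<N}\|\mathbf y_t\|\le\sqrt E+80\sqrt{NE}<\phi\le\varphi_f(E).$$
Lemma 2 then forces $L_N\ge E/50$.

(b) Let $c_2=2^{72k+12}\kappa$. If $\tau(u)=\infty$ for some $u$, then $g_f=\infty$ on $(0,\infty)$ and the zero predictor suffices. Otherwise put
$$
r_j=\tau(E_{j+2}),\qquad D_j=\inf_{l\ge j}\frac{E_l^{2k+1}}{\kappa(512S_l)^{4k}},
$$
where the ratio is zero if $S_l=\infty$. Both sequences are nondecreasing and (4) holds. We use the predictor of Proposition 1.

We first compare $S_l$ with $\varphi_f$. Let $i\in I_l$ with $i\le l-4$. The interval $[E_{i+2},E_{i+3}]$ lies in $(0,E_{l-1}]$, and on it $\tau(u)-\sqrt{E_{l-1}}\ge\frac34r_i$. By (2), these indices contribute at most $\varphi_f(E_{l-1})$ to $S_l$. There are at most five other terms in $S_l$, and by (2) each is at most $\varphi_f(E_{l+3})$. Hence
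$$
S_l\le6\max\{\varphi_f(E_{l-1}),\varphi_f(E_{l+3})\}.\tag{19}
$$

Fix the data and a comparator, and let $R^*=\max\{f(V_T),c_2g_f(c_2W_T)\}$. Call $j$ *admissible* if $V_T\le r_j^2$ and $W_T\le D_j$. We claim that $R^*\ge7E_j$ whenever $j-1$ is not admissible.

If $V_T>r_{j-1}^2$, then $f(V_T)>E_{j+1}$ by the definition of $\tau$. If $W_T>D_{j-1}$, then $E_l^{2k+1}\le\kappa W_T(512S_l)^{4k}$ for some $l\ge j-1$. By (19), one of the values $E\in\{E_{l-1},E_{l+3}\}$ satisfies $E^{2k+1}\le c_2W_T\varphi_f(E)^{4k}$. Thus $c_2g_f(c_2W_T)\ge c_2E_{j-2}\ge7E_j$, which proves the claim.

The admissible indices form an upward closed set. If it has a least element $j$, then $L_T-V_T\le7E_j\le R^*$. If it is all of $\mathbb Z$, then $L_T-V_T\le0$. If it is empty, then $R^*=\infty$.

The last assertion of the theorem follows from $R(V,W)\ge\max\{R(V,0),R(0,W)\}$. $\square$

*Remark 2.* The constants do not depend on $f$, and in (b) the function $f$ is met exactly. No convexity, continuity or growth condition is imposed on $f$.

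## III. Comparison with the Tuned Kalman Filter

Put $\alpha_k=2k/(2k+1)$ and $\Psi(V,W)=V^{\alpha_k}W^{1-\alpha_k}$. Consider the ordinary KF with initial and process covariances $(\epsilon^{2k}/\kappa)\mathbf I$, where $0<\epsilon\le1$. The proof of Lemma 3(i), with the ball removed, gives
$$L_T\le(1+\epsilon)\big(V_T+\kappa\epsilon^{-2k}W_T\big).$$
This is an affine bound of the kind studied in [1], [2]. If positive budgets $V_T\le V$ and $W_T\le W$ are known, the choice $\epsilon=\min\{1,(W/V)^{1/(2k+1)}\}$ gives regret $O(\Psi(V,W)+W)$.

The term $\Psi$ vanishes when either argument does. The next result shows that every predictor must nevertheless pay it in a situation where only one of the two disturbances is present.

**Corollary 1.** There is $c>0$, depending only on $(\mathbf A,\mathbf C)$, such that every achievable bound satisfies
$$\max\{R(V,0),\,R(0,W)\}\ge c\,\big(\Psi(V,W)+W\big)\qquad\text{for all }V,W>0.$$

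*Proof.* Let $f=R(\cdot,0)$. Since $\varphi_f(E)\ge\sqrt E$, we have $g_f(W)\ge W$, and so $R(0,W)\ge c_1^2W$.

Let $E=\Psi(V,c_1W)$. If $f(V)>E/3$, we are done. Otherwise (2) gives $\varphi_f(E)\ge\sqrt V$. Then $g_f(c_1W)\ge E$, and Theorem 1(a) gives $R(0,W)\ge c_1E$. $\square$

*Remark 3.* Take $V=MW$ in Corollary 1, and let first $W$ and then $M$ tend to infinity. This shows that $R(V,0)=o(V)$ forces $R(0,W)/W\to\infty$. The guarantee $L_T-V_T\le aW_T+b$, proposed as the goal in [1, Remark 3], is therefore impossible for every predictor. It stays impossible if we add any term $o(V_T)$ and any multiple of $\Psi(V_T,W_T)$.

*Remark 4.* For the other detectable models with $\mathbf C\ne\mathbf 0$ there is no such trade-off. A single trial with the worse of two signs gives $R(V,W)\ge2\|\mathbf C\|\sqrt{VW}+\|\mathbf C\|^2W$. If $\mathbf A$ is stable, the map from drift to output is bounded on $\ell_2$, so the zero predictor attains this order.

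If $\mathbf A$ has spectral radius above one, the KF has regret $O(V+W)$ [1], [2], and this order is optimal for $W>0$. To see this, take a free trajectory $\mathbf A^t\bar{\mathbf x}_0$ whose output energy $Z_N$ on $[0,N]$ grows exponentially. For some $\eta\in(0,1]$ and infinitely many $N$, we have $\|\mathbf C\bar{\mathbf x}_N\|^2\ge\eta Z_N$. Rescale so that $Z_N=\eta V/2$. For large $N$ the drift is then below $W$. Play zero before time $N$, and then play $\mathbf C\bar{\mathbf x}_N$ lengthened by $\sqrt{V/2}$. The comparator's loss is at most $V$, and for one of the two signs of $\bar{\mathbf x}_0$ the regret is at least $\eta V/2$.

## IV. Examples

*Example 1 (no prior knowledge).* Let $\alpha_k<\alpha\le1$, and define $\gamma$ by
$$\frac{2k}\alpha+\frac1\gamma=2k+1.$$
For $f(V)=V^\alpha$, formula (2) gives $\varphi_f(E)\le\sqrt E+2\alpha E^{1/(2\alpha)}$, and hence $g_f(W)=O(W+W^\gamma)$. So one predictor has
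$$L_T-V_T\le V_T^\alpha+O(W_T+W_T^\gamma)$$
on all data. This bound is sublinear in $V_T$, and it contains no logarithm, no horizon and no largest observation. The random-walk model ($k=1$) admits $V^{3/4}+O(W+W^3)$. The constant-velocity model ($k=2$) admits $V^{8/9}+O(W+W^2)$.

The exponent $\gamma$ cannot be lowered, even by adding mixed terms. If $R(V,0)=O(V^\alpha)$ as $V\to\infty$, then Corollary 1 with $V=\delta W^{\gamma/\alpha}$ and small $\delta$ gives $R(0,W)=\Omega(W^\gamma)$. If instead $R(V,0)=O(V^{\alpha_k})$, then letting $V\to\infty$ shows that $R(0,W)=\infty$ for all large $W$.

*Example 2 (known noise budget, unknown drift).* Suppose that only comparators with $V_T\le V_*$ matter, and that regret $E_*>0$ is tolerated against the zero comparator. Thus $f=E_*$ on $[0,V_*]$ and $f=\infty$ beyond, so that
$$\varphi_f(E)=\sqrt E+\big(\sqrt{V_*}-\sqrt E\big)_+\log_+(E/E_*).$$
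Write $\Psi=\Psi(V_*,W)$ and $\ell=\log(\Psi/E_*)$. For $\Psi\ge256E_*$ we have, up to factors depending only on $k$,
$$
g_f(W)\asymp W+\min\big\{V_*,\ \Psi\,\ell^{4k/(2k+1)}\big\}.\tag{20}
$$

For the upper bound, let $E$ belong to the set in (1). If $\varphi_f(E)\le2\sqrt E$, then $E\le2^{4k}W$. Otherwise $E_*<E<V_*$ and $E\le4\Psi\log^{2\alpha_k}(E/E_*)$, which implies $E=O(\Psi\ell^{2\alpha_k})$.

For the lower bound, $g_f(W)\ge W$ settles the case $W\ge V_*$. If $W<V_*$, take $E=\frac1{16}\min\{V_*,\Psi\ell^{2\alpha_k}\}$. Then $E\ge\Psi/16$, so $\varphi_f(E)\ge\sqrt{V_*}\,\ell/4$, and $E$ belongs to the set in (1).

By Theorem 1, (20) is the optimal order of the regret once $\Psi/E_*$ exceeds a constant of the model. One predictor attains it for all such $W$. For the random-walk model, not knowing the drift therefore multiplies the tuned rate $V_*^{2/3}W^{1/3}$ by a factor of order $\log^{4/3}(\Psi/E_*)$, until the regret reaches the order of $V_*$. Corollary 1 does not detect this factor, so the integral in the criterion is needed.

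## V. Conclusion and Future Work

We have characterized, up to constants of the model, the regret bounds in terms of comparator loss and drift that are achievable for a marginally stable model. Only the two edges of a bound matter, and they are linked by (1).

The constants in Theorem 1 are large, and we have not tried to optimize them. Algorithm 1 solves constrained least-squares problems in each trial, and the predictor covering all scales is obtained as a limit. A recursive implementation would be of interest. The lower bound relies on the possibility of one large outlier. It remains open to characterize the achievable bounds that may also depend on the largest residual, which would connect the present result with [5] and [6].

## Appendix

*Proof of Lemma 1.* (i) Let $\mu_1,\dots,\mu_m$ be the distinct eigenvalues of $\mathbf A$ on the unit circle. Put
$$\mathcal H(\zeta)=\mathbf C(\mathbf I-\zeta\mathbf A)^{-1},\qquad \pi(\zeta)=\prod_i(1-\mu_i\zeta)^k.$$
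Then $\pi\mathcal H$ is analytic on a neighbourhood of the closed unit disc. For $0<\delta\le1$ put $\rho=1-\delta$ and $h(\zeta)=\pi(\zeta)/\pi(\rho\zeta)$. Let $\|\cdot\|_2$ denote the mean-square norm on the unit circle.

The function $h$ is a product of $mk$ factors of the form $1-\delta\mu\zeta/(1-\rho\mu\zeta)$. Each factor is bounded by $2$ on the circle, and its distance from $1$ in $\|\cdot\|_2$ is $\delta/\sqrt{1-\rho^2}\le\sqrt\delta$. Telescoping gives $\|1-h\|_2^2\le4^{mk}\delta$.

Since the $\mu_i$ are distinct, $|\pi(\rho\zeta)|^{-2}\le c\sum_i|1-\rho\mu_i\zeta|^{-2k}$ on the circle, with $c$ independent of $\delta$. Each term of the sum has mean at most $\delta^{2-2k}/(1-\rho^2)\le\delta^{1-2k}$. Hence $\|h\mathcal H\|_2^2\le c'\delta^{1-2k}$.

The power series $\mathbf o=\sum_t(\Phi_t\mathbf w)\zeta^t$ equals $\mathcal H\mathbf w$, so
$$\mathbf o=(1-h)\mathbf o+h\mathcal H\mathbf w.$$
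The series $1-h$ has no constant term. Comparing coefficients of $\zeta^t$, and using the Cauchy–Schwarz inequality and Parseval's identity, we obtain
$$
\|\Phi_t\mathbf w\|^2\le2\cdot4^{mk}\delta\sum_{s<t}\|\Phi_s\mathbf w\|^2+2c'\delta^{1-2k}\|\mathbf w\|^2 .
$$
Take $\delta=\epsilon/(2\cdot4^{mk})$.

(ii) Choose $\mu$ with $|\mu|=1$ and $\mathbf b\in\mathbb C^n$ such that $\mathbf v=(\mathbf A-\mu\mathbf I)^{k-1}\mathbf b$ is an eigenvector for $\mu$. Detectability gives $\mathbf C\mathbf v\ne\mathbf 0$. The drift $\mathbf w_t=\mu^t\mathbf b$, for $t<N$, produces
$$
\bar{\mathbf x}_t=\mu^t\sum_{i<k}\binom{t+1}{i+1}\mu^{-i}(\mathbf A-\mu\mathbf I)^i\mathbf b,\qquad\text{so that}\qquad\|\mathbf C\bar{\mathbf x}_t\|\sim\|\mathbf C\mathbf v\|\,\frac{t^k}{k!}.
$$
The ratio of output energy to drift is thus at least a constant times $N^{2k}$ for large $N$. The real part or the imaginary part of $\mathbf w$ has at least the same ratio. For the finitely many remaining $N$, a drift supported at time $0$ gives a ratio of at least $\|\mathbf C\|^2>0$.

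Both parts remain true when $\kappa$ is increased, so one $\kappa\ge1$ serves for both. $\square$
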